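\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[lined,boxed]{algorithm2e}
\newcommand{\E}{\mathrm{E}}
\newtheorem{thm}{Theorem}

\title{Recommendation Subgraphs without Perfect Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A website with room for $c$ recommendations on each popular page would like as many other pages as possible to be recommended $a$ times. Antikacioglu, Ravi and Sridhar showed that simple algorithms solve this problem almost optimally on Erd\H{o}s--R\'enyi bipartite graphs of logarithmic degree. Their analysis culminates in a $(1-\epsilon)$-approximation guarantee for a partition algorithm, which applies when $a\le c$. It is derived from the threshold theorem for perfect matchings and the approximation bound for matchings without short augmenting paths.

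We prove this guarantee by a single union bound that uses neither result. For fixed $a\le c$ and $\epsilon$, the proof needs only that the expected number of candidate links into a page tends to infinity. It also shows that arbitrary maximal matchings can be used in the algorithm.

We complement this with a short proof that their greedy algorithm has the same guarantee for all fixed $a$ and $c$. We also prove directly their theorem on the existence of perfect solutions. It holds as printed for $a,c\ge2$, and needs a sign corrected otherwise.
\end{abstract}

\section{Introduction}

\subsection{Recommendations as Subgraph Selection}
A page that is seldom linked to is seldom found. Antikacioglu, Ravi and Sridhar~\cite{ARS} turned this observation into an optimization problem. A bipartite graph lists the candidate links from $l$ popular pages to $r$ undiscovered ones. Each popular page may keep $c$ links, and an undiscovered page counts towards the objective once it receives $a$ of them.

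They study a sampling algorithm, a greedy algorithm and a partition algorithm. Their final and strongest approximation guarantee, which we take as their main theorem, concerns the random graph $G_{l,r,p}$ in which each candidate link is present independently with probability $p$. The parameters $a$, $c$ and $\epsilon$ are fixed.

\begin{quote}
\textbf{Main theorem} (\cite[Theorem 10]{ARS}). \emph{If $p\ge a(\log l-\log\log l)/l$, then with probability $1-o(1)$ the partition algorithm returns a $(1-\epsilon)$-approximate solution, in time $O(|E|/\epsilon)$.}
\end{quote}

The algorithm outputs a union of $c$ matchings, in which no degree exceeds $c$. The condition $a\le c$ is therefore implicit in this statement.

\subsection{Maximal Matchings Are Enough}
The proof in~\cite{ARS} splits the graph into $c$ random pieces, argues that every piece has a perfect matching, and compares the computed matchings with the perfect ones. Most of the work lies inside the cited threshold theorem for perfect matchings. That theorem is also quoted with the wrong sign: at the smallest permitted $p$, the pieces have isolated vertices with high probability.

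We avoid the comparison altogether. A maximal matching that misses many vertices leaves two large sets with no edge between them. This is so unlikely that we can afford a union bound over all matchings.

\subsection{Our Contributions}
All results concern $G_{l,r,p}$, and the asymptotic ones are for fixed $a$, $c$ and $\epsilon$.
\begin{enumerate}
\item We give a short, self-contained proof of the main theorem (Theorems~\ref{maximal} and~\ref{main}). It covers all $a\le c$ and all $r$, and weakens the hypothesis on $p$ to $lp\to\infty$. With maximal matchings, the running time drops to $O(|E|)$.
\item We show in a few lines that for all $a$ and $c$, the expected value of the greedy solution is at least $1-a/(lp)$ times the trivial upper bound (Theorem~\ref{greedy}). This contains the near-optimality theorem for greedy~\cite[Theorem 7]{ARS}.
\item Our proof bypasses the existence theorem for perfect solutions~\cite[Theorem 9]{ARS}, so we treat it separately (Theorem~\ref{perfect}). We prove it as printed for $a,c\ge2$. For $\min(a,c)=1$ we give a counterexample, and prove it with $+\log\log l$ in place of $-\log\log l$.
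\end{enumerate}

\section{Related Work}
The relevant work on matchings in random graphs falls into two groups. The first asks when spanning structures exist. Erd\H{o}s and R\'enyi~\cite{ER} showed that $G_{l,l,p}$ has a perfect matching with high probability exactly when $lp-\log l\to\infty$. Shamir and Upfal~\cite{SU} treated factors with prescribed degrees in non-bipartite random graphs. The argument of~\cite{ARS}, which is the only one we know for the main theorem, builds on this line of work. Our Theorem~\ref{perfect} follows its usual pattern of a union bound over obstructions, applied to the classical cut criterion for prescribed degrees~\cite{Gale}.

The second group studies matchings that are easy to find. Zito~\cite{Zito} bounded the size of the smallest maximal matching in random graphs, including bipartite ones. Theorem~\ref{maximal} is a version of his first moment approach, with the count arranged to work however unbalanced the two sides are. Mastin and Jaillet~\cite[Lemma 6]{MJ} showed by summing a geometric series that greedy matches at least $l-1/p$ vertices of $G_{l,l,p}$ in expectation. This is the case $a=c=1$, $l=r$ of Theorem~\ref{greedy}. Waiting times appear in the analysis of greedy matching by Aamand, Chen and Indyk~\cite[Appendix K]{ACI}.

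The problem, both algorithms below, the random splitting of the edges and the vertex-by-vertex exposure of the greedy algorithm all come from~\cite{ARS}. Our tools are standard. Our point is that these elementary ones suffice.

\section{The Model}

\subsection{The Recommendation Subgraph Problem}
Let $G=(L,R,E)$ be a bipartite graph with $|L|=l$ and $|R|=r$, and let $a,c$ be positive integers. A \emph{$(c,a)$-recommendation subgraph} is a subgraph $H$ in which every vertex of $L$ has degree at most $c$. It \emph{covers} $v\in R$ if $\deg_H(v)\ge a$, and we want to cover as many vertices as possible. Since $H$ has at most $cl$ edges, it covers at most
\[ n=\min\left(r,\lfloor cl/a\rfloor\right) \]
vertices. A subgraph that covers at least $(1-\epsilon)n$ vertices is thus a $(1-\epsilon)$-approximation. We call $H$ \emph{perfect} if $n$ vertices of $R$ have degree $a$ in it.

Throughout, $n\ge1$, $p>0$ and $0<\epsilon<1$. We write $N(X)$ for the set of neighbors of $X$. Logarithms are natural and limits are taken as $l\to\infty$. As in~\cite{ARS}, running times treat $a$ and $c$ as constants and leave out the linear cost of setting up the vertex lists.

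\subsection{Simple Proofs}
The table compares the two routes to the approximation guarantee in the main theorem.

\begin{figure}[H]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Proof in~\cite{ARS} & This paper\\ \hline
Random graph input & Perfect matching threshold & One union bound\\ \hline
Matching theory & Short augmenting path bound & Definition of maximality\\ \hline
Density & $lp\ge a(\log l-\log\log l)$ & $lp\to\infty$\\ \hline
\end{tabular}
\caption{What each proof uses.}
\end{figure}

The three parts of the next section are independent of each other. The entire proof of the main theorem is in Section~\ref{sec:partition}. We do not revisit the sampling algorithm, whose analysis is already a single binomial estimate.

\section{Algorithms for Recommendation Subgraphs}

\subsection{The Greedy Algorithm}
Call a vertex of $L$ \emph{free} while its degree in $H$ is less than $c$.

\begin{algorithm}[H]
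\KwData{A bipartite graph $G=(L,R,E)$ with $R=\{v_0,\dots,v_{r-1}\}$}
\KwResult{A $(c,a)$-recommendation subgraph $H$}
$H\leftarrow\emptyset$\;
\For{$i=0,\dots,r-1$}{
  \If{$v_i$ has at least $a$ free neighbors}{add to $H$ the edges from $v_i$ to $a$ of them\;}
}
\Return $H$\;
\caption{The greedy algorithm of~\cite{ARS}}
\end{algorithm}

\medskip
The algorithm takes $O(|E|)$ time. The order of $R$ is fixed in advance, and the $a$ neighbors may be chosen by any rule that does not look at the edges of later vertices.

\begin{thm}\label{greedy}
Let $S$ be the number of vertices that the greedy algorithm covers in $G_{l,r,p}$. Then
\[ \E[S]\ge\Bigl(1-\frac{a}{lp}\Bigr)n . \]
\end{thm}
\begin{proof}
Toss a coin that shows heads with probability $p$, and let $T$ be the time of the $a$th head, so that $\E[T]=a/p$. When $v_i$ is reached, at most $ia$ edges have been used, so at least $l-ia/c$ vertices are free. The edges at $v_i$ are independent of the set of free vertices. Hence
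\begin{equation}\label{wait}
\Pr[v_i\text{ is not covered}]\le\Pr[T>l-ia/c].
\end{equation}
Since $a/c\le l/n$, we have $l-ia/c\ge(n-i)l/n$. Summing over $i<n$ and putting $j=n-i$ gives
\[ n-\E[S]\le\sum_{j=1}^{n}\Pr[nT/l>j]\le\E[nT/l]=\frac{an}{lp}.\qedhere \]
\end{proof}

In the setting of~\cite[Theorem 7]{ARS}, where $lc=(1+\epsilon)ra$ and $lp\ge\log l$, we have $n=r$ and obtain its conclusion $\E[S]\ge r-o(r)$. In general $n-S\ge0$, so Markov's inequality gives
\[ \Pr[S<(1-\epsilon)n]\le\frac{a}{\epsilon lp}. \]
Greedy therefore achieves the guarantee of the main theorem whenever $lp\to\infty$, even if $a>c$.

The explicit bound of~\cite[Theorem 6]{ARS} is no longer needed for these conclusions, but it has a smaller error term when $cl$ is well above $ar$. It follows from~\eqref{wait} by the original calculation, which we include for completeness.

\begin{thm}[\cite{ARS}]
If $lp\ge1$ and $p<1$, then
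\[ \E[S]\ge r-\frac{a(lp)^{a-1}}{(1-p)^a}\sum_{i=0}^{r-1}(1-p)^{l-ia/c}. \]
\end{thm}
\begin{proof}
For $0\le x\le l$,
\[ \Pr[T>x]=\sum_{t<a}\binom{\lfloor x\rfloor}{t}p^t(1-p)^{\lfloor x\rfloor-t}\le a(lp)^{a-1}(1-p)^{x-a}. \]
For $x<0$ the last expression is at least $1$, so it is still an upper bound. Now sum~\eqref{wait} over $i<r$.
\end{proof}

\subsection{The Partition Algorithm}\label{sec:partition}
Let $a\le c$. The partition algorithm gives each of $n$ vertices a place in $a$ out of $c$ matching problems.

\begin{algorithm}[H]
\KwData{A bipartite graph $G=(L,R,E)$}
\KwResult{A $(c,a)$-recommendation subgraph $H$}
$R'\leftarrow$ a random set of $n$ vertices of $R$\;
without looking at $E$, choose $R_1,\dots,R_c\subseteq R'$, each of size at most $l$, so that every vertex of $R'$ is in exactly $a$ of them\;
give each edge $(u,v)$ with $v\in R'$ an independent uniform label from $\{i: v\in R_i\}$\;
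\For{$i=1,\dots,c$}{
  $G_i\leftarrow$ the graph on $(L,R_i)$ formed by the edges labeled $i$\;
  $M_i\leftarrow$ a matching of $G_i$ with no augmenting path of length at most $2c/\epsilon$\;
}
\Return $H=M_1\cup\dots\cup M_c$\;
\caption{The partition algorithm of~\cite{ARS}}
\end{algorithm}

\medskip
In~\cite{ARS}, $R'$ has $cl/a$ vertices and the $R_i$ are evenly spaced cyclic intervals of length $l$. Our analysis applies to that choice and to any other. A valid choice exists for all $l$ and $r$: number $R'$ from $0$ to $n-1$, and put vertex $j$ in the sets with indices $ja+1,\dots,ja+a$ modulo $c$. Each set then has at most $\lceil an/c\rceil\le l$ elements.

An edge between two unmatched vertices is an augmenting path of length one. Each $M_i$ is therefore \emph{maximal}, and this is the only property of $M_i$ that we use.

\begin{thm}\label{maximal}
Let $1\le m\le l$, $0<\delta<1$ and $d=lq$. The probability that some maximal matching of $G_{l,m,q}$ misses more than $\delta m$ of the $m$ right vertices is at most $(1+d)e^{-\delta^2d}$.
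\end{thm}
\begin{proof}
Fix a matching $M$ of the complete bipartite graph that misses more than $\delta m$ right vertices. Since $|M|<(1-\delta)m\le(1-\delta)l$, it also misses more than $\delta l$ left vertices. For $M$ to be a maximal matching of the random graph, its own edges must be present and all edges between missed vertices must be absent. This has probability at most
\[ q^{|M|}(1-q)^{\delta^2lm}\le q^{|M|}e^{-\delta^2dm}. \]
In a matching, each right vertex has either no partner or one of $l$ partners, so $\sum_M q^{|M|}\le(1+lq)^m$. The union bound is thus at most $x^m$, where $x=(1+d)e^{-\delta^2d}$. Finally, $\min(1,x^m)\le x$.
\end{proof}

The main theorem follows at once, since its hypothesis on $p$ implies $lp\to\infty$.

\begin{thm}\label{main}
Let $a\le c$. On $G_{l,r,p}$, the partition algorithm runs in time $O(|E|/\epsilon)$ and covers at least $(1-\epsilon)n$ vertices, except with probability at most
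\[ c\,(1+lp/a)\,e^{-\epsilon^2lp/a^3}. \]
For fixed $a,c,\epsilon$, this is $o(1)$ whenever $lp\to\infty$. The same bound holds if the $M_i$ are arbitrary maximal matchings, which can be found in time $O(|E|)$.
\end{thm}
\begin{proof}
Each $G_i$ is distributed as $G_{l,|R_i|,p/a}$. Apply Theorem~\ref{maximal} with $\delta=\epsilon/a$ to each $G_i$ with $R_i\ne\emptyset$. Except with the stated probability, every $M_i$ misses at most $\delta|R_i|$ vertices of $R_i$. Then at most $\delta\sum_i|R_i|=\delta an=\epsilon n$ vertices of $R'$ are missed anywhere. All other vertices of $R'$ have degree $a$ in $H$, because the $G_i$ are edge-disjoint. Every vertex of $L$ has degree at most $c$.

For the running time, one scan of the edges finds a maximal matching. To exclude longer augmenting paths as well, use the Hopcroft--Karp procedure~\cite{HK}. Each of its phases takes linear time, and $k$ phases leave no augmenting path of length less than $2k$. So $O(c/\epsilon)$ phases on each $G_i$ suffice.
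\end{proof}

\subsection{Perfect Recommendation Subgraphs}
It remains to settle the statement that we bypassed. Theorem 9 of~\cite{ARS} asserts that a perfect subgraph exists with high probability when
\begin{equation}\label{printed}
p\ge a\,\frac{\log l-\log\log l}{l}.
\end{equation}
This fails if $a=1$ or $c=1$. Take equality in~\eqref{printed}, let $a$ divide $l$, and let $r=cl/a$, so that a perfect subgraph must use every vertex. If $a=1$, the vertices of $R$ are isolated independently, each with probability $(1+o(1))(\log l)/l$. If $c=1$, the same is true of the vertices of $L$. In both cases the side in question has at least $l$ vertices, so one of them is isolated with high probability.

The next theorem gives a sufficient condition, with one inequality for each side of the graph. When $a,c\ge2$, it follows from~\eqref{printed} for large $l$. For all $a$ and $c$, it follows from~\eqref{printed} with the minus sign changed to a plus. We use the max-flow min-cut theorem~\cite{FF}: in a network with integer capacities, some integral flow has value equal to the minimum capacity of a cut.

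\begin{thm}\label{perfect}
Fix $a,c\ge1$ and let $r=r(l)\ge1$ be arbitrary. If
\[ lp\ge\log l+a\log\log l\qquad\text{and}\qquad\frac ca\,lp\ge\log l+c\log\log l, \]
then $G_{l,r,p}$ has a perfect $(c,a)$-recommendation subgraph with probability $1-o(1)$.
\end{thm}
\begin{proof}
By deleting vertices of $R$, or adding new ones with random edges, we may assume $r=\lfloor cl/a\rfloor$. By monotonicity we may take the smallest permitted $p$, so that $lp\le2a\log l$.

Join a source to each vertex of $L$ with capacity $c$, direct the edges of $G$ towards $R$ with capacity $1$, and join each vertex of $R$ to a sink with capacity $a$. An integral flow of value $ar$ is a perfect subgraph. If there is none, a minimum cut gives $A\subseteq L$ and $B\subseteq R$ with
\[ c(l-|A|)+e(A,B)+a(r-|B|)<ar\le cl, \]
where $e(A,B)$ counts the edges between $A$ and $B$. Since $|N(B)|\le l-|A|+e(A,B)$ and $|N(A)|\le r-|B|+e(A,B)$, it follows that
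\[ e(A,B)<cl,\qquad|N(B)|<a|B|,\qquad|N(A)|<c|A|. \]
In particular, $A$ and $B$ are nonempty. Put $\eta=1/(4a(a+c))$. We show that with high probability the first inequality fails whenever both sets have size at least $\eta l$, and that no smaller nonempty set satisfies its neighborhood inequality.

\medskip
\textbf{Large sets:} For fixed $A$ and $B$ of size at least $\eta l$, Markov's inequality gives
\[ \Pr[e(A,B)<cl]\le2^{cl}\,\E\bigl[2^{-e(A,B)}\bigr]\le2^{cl}e^{-\eta^2l^2p/2}. \]
There are only $2^{O(l)}$ such pairs and $lp\to\infty$, so the union bound is $o(1)$.

\medskip
\textbf{Small sets:} Let $(b,m)=(a,l)$ for subsets of $R$ and $(b,m)=(c,r)$ for subsets of $L$, and put $\lambda=mp$. In both cases $\lambda\ge\log l+b\log\log l-1$ and $\lambda=O(\log l)$. Hence $l\lambda^be^{-\lambda}=O(1)$, and $\lambda\ge1$ for large $l$. A fixed set $X$ of size $s\ge1$ satisfies
\[ \Pr[|N(X)|<bs]\le\sum_{t<bs}\binom mt(sp)^te^{-ps(m-t)}
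\le e^{-\lambda s+bps^2}\sum_{t<bs}\frac{(s\lambda)^t}{t!}
\le e^{-\lambda s+bps^2}\lambda^{bs-1}e^s. \]
Each side has at most $(ecl/s)^s$ sets of size $s$. The expected number with $|N(X)|<bs$ is therefore at most $\lambda^{-1}(Ke^{bps}/s)^s$, for a constant $K$.

The function $s\mapsto e^{bps}$ is convex, equals $1$ at $0$, and is at most $\sqrt l$ at $\eta l$. So $e^{bps}\le1+s/(\eta\sqrt l)$ for $0\le s\le\eta l$. For large $l$, the sum of the expectations over $1\le s\le\eta l$ is then at most
\[ \frac1\lambda\sum_{s\ge1}\Bigl(\frac Ks+\frac12\Bigr)^s=O(1/\lambda)=o(1).\qedhere \]
\end{proof}

\section{Summary and Future Work}
For fixed $a\le c$, the guarantee for the partition algorithm rests on one fact: in an Erd\H{o}s--R\'enyi bipartite graph of growing degree, with high probability every maximal matching nearly saturates the smaller side. The guarantee for the greedy algorithm rests on the mean waiting time for $a$ heads. Logarithmic degrees are needed only when we ask for a perfect subgraph.

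Both short arguments use the independence of the candidate links. It would be useful to have equally short proofs for the hierarchical, block and weighted models proposed in~\cite{ARS}, which are closer to real product catalogs.

\end{document}
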